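\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\lb}{\underline{F}}
\newcommand{\eps}{\epsilon}

\title{Optimal Randomized Methods for Saddle Point Optimization\\ with Many Dual Blocks: the $N^{-3/2}$ Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study bilinear saddle point problems in which $p$ dual blocks are coupled through $n$ primal variables, and ask how many dual subproblems a randomized algorithm has to solve. The ${\cal O}(1/N)$ rate of randomized primal-dual methods is known to be optimal when $n$ is unrestricted. We show that a different law holds when the blocks are numerous. If each block has unit scale, the best error attainable with $N$ subproblems is $\sqrt n\,(p/N)^{3/2}$ for $p\le N\le p\sqrt n$, and beyond this point the cost grows only polylogarithmically with the accuracy. These statements hold up to logarithmic factors whenever $p\ge n^{11}$. The upper bound is attained by a new randomized perturbed-center method, which needs neither smoothness nor strong convexity and certifies its own primal-dual gap. The lower bound applies to all randomized algorithms that solve proximal subproblems with arbitrary stepsizes.

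\vspace{.1in}
\noindent{\bf Keywords.} Saddle Point Optimization, Randomized Methods, Oracle Complexity, Nonsmooth Optimization, Dantzig--Wolfe Decomposition
\end{abstract}

\section{Introduction}

Many large convex programs consist of a great number of small pieces that interact through comparatively few variables. The pieces may be data points that share a model, or agents that share some resources. Visiting a piece means solving an optimization problem, often at a remote location, so the number of visits is a natural measure of cost. Randomized methods reduce this cost by visiting one piece at a time. This paper determines how far it can be reduced when the pieces are numerous.

The problems under consideration have the form
\begin{equation}\label{spp}
\min_{x\in X}\Big\{F(x):=h(x)+\sum_{i=1}^p f_i(x)\Big\},\qquad
f_i(x):=\max_{y_i\in Y_i}\ \ip{A_ix}{y_i}-J_i(y_i),
\end{equation}
where $X\subseteq\R^n$ and the $Y_i$ are compact convex sets, $h$ and the $J_i$ are closed convex functions, and the $A_i$ are linear operators. We scale the problem so that $X$ lies in the unit ball and each $f_i$ is $1$-Lipschitz. The accuracy $\eps$ always refers to the sum in \eqref{spp}, so it corresponds to $\eps/p$ for the average.

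A first example is the separable linearly constrained problem
\begin{equation}\label{lcp}
\min\Big\{\sum_{i=1}^pJ_i(y_i):\ \sum_{i=1}^pA_i^Ty_i=b,\ \ y_i\in Y_i\Big\},
\end{equation}
in which $n$ counts the coupling constraints. The case $p\gg n$ is the classical setting of Dantzig--Wolfe decomposition \cite{DW}; see \cite{DPOSB} for a recent randomized scheme. Cutting-plane methods \cite{NY} solve it with $\tO(pn)$ subproblems, where $\tO$ hides logarithmic factors. Better high-accuracy bounds are known under additional structure, for instance when each $f_i$ depends on few coordinates \cite{DJLPY}, or for explicitly given linear programs \cite{LS,GLPSWY}.

A second example is regularized loss minimization, where $f_i$ is the loss on the $i$-th group of data. Stochastic approximation \cite{NJLS} has error $\cO(p/\sqrt N)$ after $N$ subproblems. Dang and Lan \cite{DL} randomized the primal-dual method of \cite{CP} and obtained an $\cO(1/N)$ rate with one dual subproblem per iteration. This line of work \cite{ZX,LZ,CERS,ACW} has led to the bound $\cO(p^{3/2}/N)$. Woodworth and Srebro \cite{WS} proved that no randomized algorithm does better, using instances whose dimension is larger than $p$. Their result leaves open what happens when the blocks outnumber the variables.

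We answer this question for problems with many blocks. For $0<\eps\le\sqrt n$, our randomized perturbed-center (RPC) method finds a primal-dual pair with gap at most $\eps$ after an expected number of
\begin{equation}\label{main}
\tO\Big(p\,\min\big\{n^{1/3}\eps^{-2/3},\ \sqrt n\big\}+n^{11}\Big)
\end{equation}
subproblems (Theorem~\ref{upper}). The first term is necessary, up to logarithmic factors, for every randomized algorithm (Theorem~\ref{lower}). Hence, for $p\ge n^{11}$ and $p\le N\le p\sqrt n$, the optimal error is
\[
\sqrt n\,\Big(\frac pN\Big)^{3/2}=\frac{p^{3/2}}{N}\cdot\sqrt{\frac nN}
\]
up to such factors. For these $p$ and $\eps$, the best of the earlier general bounds is $\tO(pn)$, and \eqref{main} improves it by a factor between $\sqrt n$ and $n$. We have not tried to optimize the exponent $11$, and we do not determine the complexity when the second term of \eqref{main} dominates.

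Our arguments draw on earlier ideas as follows.
(a) The centers used by RPC are averages of randomly perturbed minimizers, as in follow-the-perturbed-leader \cite{KV,ALST}. Paying for their movement with a mean width is the Steiner point argument of \cite{BKLLS}. We adapt the covariance of the perturbation in a way that leaves room for Gaussian probes around each center.
(b) The existence of this room is proved by a polynomial argument in the spirit of Pisier's bound on the $K$-convexity constant \cite{Pisier}; see \cite{BK} for related estimates on non-symmetric bodies. The working set follows Clarkson \cite{Clarkson}, and subtracting affine minorants is a form of variance reduction \cite{JZ}.
(c) The lower bound hides the links of a chain in random blocks, as in \cite{WS,CJJS}, and protects them by a variant of the wall function of \cite{BJLLS}. The expression $n^{1/3}\eps^{-2/3}$ also appears in \cite{BJLLS}, as an upper bound on the parallel depth of minimizing a single $1$-Lipschitz function. That bound does not give \eqref{main}, since the Lipschitz constant of $F$ is of order $p$ and each parallel round uses many evaluations.

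Section~2 specifies the subproblems and the termination criterion. Section~3 presents the RPC method and its analysis, and Section~4 proves the lower bound. Section~5 treats problem \eqref{lcp}, and Section~6 lists some remaining questions.

\section{The problem class and its complexity measure}

Throughout, $\|\cdot\|$ is the Euclidean norm, $\|a\|_Q:=(a^TQa)^{1/2}$, $[t]_+:=\max\{t,0\}$, and $g$ is a standard Gaussian vector in $\R^n$. We assume that $X$ lies in the unit ball and contains a ball of radius $r>0$, that $h$ is $p$-Lipschitz on $X$, and that $\|A_i^Ty_i\|\le1$ for all $y_i\in Y_i$. Each $f_i$ is then convex and $1$-Lipschitz on all of $\R^n$.

An algorithm knows $X$, $h$ and the $A_i$. It learns about $(Y_i,J_i)$ by choosing $i$, $x\in\R^n$, a stepsize $\tau\ge0$ and a vector $y'$, and solving the dual subproblem of \cite{DL},
\begin{equation}\label{oracle}
\min_{y\in Y_i}\ J_i(y)-\ip{A_ix}{y}+\tfrac\tau2\|y-y'\|^2 .
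\end{equation}
It receives a minimizer $y$ and the value $J_i(y)$. We count these subproblems and no other computation. The RPC method only uses $\tau=0$, which we call \emph{querying block $i$ at $x$}. The answer provides a \emph{cut} $u\mapsto\ip{A_iu}{y}-J_i(y)$, that is, an affine minorant of $f_i$ which is exact at $x$.

The quality of $(\hat x,\hat y)\in X\times Y_1\times\dots\times Y_p$ is measured by the primal-dual gap
\[
\mathrm{gap}(\hat x,\hat y):=F(\hat x)-\min_{x\in X}\Big\{h(x)+\sum_{i=1}^p\big[\ip{A_ix}{\hat y_i}-J_i(\hat y_i)\big]\Big\}\ \ge\ F(\hat x)-\min_XF .
\]
Our upper bound controls the gap, while our lower bound concerns the smaller quantity on the right.

We will use the following property of the center of gravity method \cite{NY,Bubeck}. Let $P\subseteq X$ be a closed convex set that contains a ball of radius $r'$ and has a separation oracle. Let $f$ be a convex function that varies by at most $H$ on $X$ and has a first-order oracle. Then the method finds $x\in P$ with $f(x)\le\min_Pf+\delta$ within $\cO(n\ln((2+H/\delta)/r'))$ iterations. It is deterministic and depends on $f$ only through the oracle's answers.

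\section{The algorithm and its convergence properties}

We state the RPC method in Subsection~3.1, study its centers in Subsection~3.2, and prove \eqref{main} in Subsection~3.3.

\subsection{The RPC algorithm}

Fix $0<\eps\le\sqrt n$ and let
\[
\Lambda:=\Big\lceil C_0\ln\frac{2pn}{r\min\{\eps,1\}}\Big\rceil,\qquad
K:=1+\big\lceil\Lambda^2\min\{n^{1/3}\eps^{-2/3},\sqrt n\}\big\rceil,\qquad M:=2K\Lambda .
\]
The absolute constant $C_0$ is so large that $\Lambda\ge2000$, and that $e^{\Lambda/8}$ exceeds each of the finitely many fixed polynomials in $p,n,1/r,1/\eps,\Lambda$ that occur below. From now on $\tO$ hides fixed powers of $\Lambda$.

The method works in \emph{stages}. Let $\hat f_i$ be the maximum of all cuts received from block $i$ so far. At the start of a stage we compute $\lb:=\min_X(h+\sum_i\hat f_i)$. By the minimax theorem, there are convex combinations $\bar\ell_i$ of the cuts of block $i$ such that $\lb=\min_X(h+\sum_i\bar\ell_i)$. Let $\hat y_i$ be the same combination of the corresponding answers, and let $\hat x$ be the incumbent primal point. By the convexity of $J_i$,
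\[
\mathrm{gap}(\hat x,\hat y)\le\Delta:=F(\hat x)-\lb .
\]
During the stage we keep $\lb$ and $\bar\ell_i$ fixed and write
\[
D_0:=h+\sum_{i=1}^p\bar\ell_i-\lb,\qquad D_i:=f_i-\bar\ell_i\quad(i\ge1),\qquad D:=\sum_{i=0}^pD_i=F-\lb .
\]
Thus $D_0\ge0$ on $X$, and for $i\ge1$ the function $D_i$ is convex, nonnegative and $2$-Lipschitz on $\R^n$. The parameters of the stage are
\begin{equation}\label{param}
\mu:=\frac{\Delta}{4000\Lambda},\quad B:=M\mu=\frac{K\Delta}{2000},\quad c:=\frac{B}{n\Lambda},\quad
\sigma:=\frac{c}{4\Lambda^2},\quad \nu:=\frac{\sigma}{4\sqrt\Lambda}=\frac{B}{16n\Lambda^{7/2}} .
\end{equation}

A stage maintains a working set $S$ of blocks, a convex model $G$ of $D$, a center $v$, and matrices $\Gamma,\Sigma\succ0$. The blocks in $S$ enter $G$ exactly, so one first-order evaluation of $G$ costs $|S|$ queries. Two operations are used repeatedly.
\begin{itemize}
\item To \emph{report} a function $d$ is to add $d(v)$ to a counter, and to call Algorithm~\ref{center} if the counter is then at least $\nu$.
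\item To \emph{promote} block $i$ is to add $i$ to $S$, add $D_i$ to $G$, and report $D_i$.
\end{itemize}

\begin{algorithm}[H]
\caption{The randomized perturbed-center (RPC) method}\label{rpc}
\begin{algorithmic}
\STATE Choose $\hat x\in X$ and query all blocks at $\hat x$.
\WHILE{$\Delta>\eps$}
\STATE Put each block in a set $R$ independently with probability $q:=\min\{1,\sqrt{nK/p}\}$.
\STATE Set $S=R$, $G=D_0+\sum_{i\in R}D_i$ and $\Gamma=\Gamma_0:=(B^2/n)I$. Call Algorithm~\ref{center} and set $x=v$.
\FOR{phase $k=1,\dots,M$}
\STATE 1. Let $\Sigma^k$ be the current $\Sigma$, and draw $50\Lambda$ independent probes $z\sim{\cal N}(x,\Sigma^k)$. Query each $i\notin S$ at each probe, and promote $i$ if $D_i(z)>\nu$.
\STATE 2. For $t=1,\dots,p$, let $v_t$ be the current center and draw $i$ uniformly from $\{1,\dots,p\}$. If $i\notin S$, query it at $v_t$ to get a cut $\ell$, and proceed as follows. If $D_i(v_t)>\nu$, promote $i$. Otherwise put $d=[\ell-\bar\ell_i]_+$, add $d/(2M)$ to $G$, and report $d$.
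\STATE 3. Set $\bar v=\frac1p\sum_tv_t$ and $x^+=(1-\frac1K)x+\frac1K\bar v$. Replace $x$ by $x^+$ if $F(x^+)<F(x)$, and then $\hat x$ by $x$ if $F(x)<F(\hat x)$.
\ENDFOR
\ENDWHILE
\STATE {\bf Output:} $(\hat x,\hat y)$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Recentering}\label{center}
\begin{algorithmic}
\STATE 1. Reset the counter to $0$. Find $x'\in X$ with $G(x')\le\min_XG+\mu/2$ by the center of gravity method. If $G(x')>\mu$, end the stage.
\STATE 2. Set $P=\{x\in X:G(x)\le2\mu\}$. Let $L(x)=2MG(x)+\frac B2\|x\|^2$ on $P$ and $L=+\infty$ elsewhere, and let $V(\eta)$ denote the minimizer of $L-\ip\eta\cdot$.
\STATE 3. Compute an \emph{estimate}, consisting of $v\in P$ and a symmetric matrix $\hat C$, of
\[
v^\circ:=\E\,V(\Gamma^{1/2}g)\qquad\mbox{and}\qquad C:=\E\big[\Gamma^{1/2}V(\Gamma^{1/2}g)\,g^T\big].
\]
\STATE 4. If $u^T\hat Cu<2c$ for some unit vector $u$, \emph{raise} $\Gamma$ to $\Gamma^{1/2}(I+\frac1{4\Lambda}uu^T)\Gamma^{1/2}$ and go to Step~3. Otherwise return $v$ and $\Sigma:=\sigma^2\Gamma^{-1}$.
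\end{algorithmic}
\end{algorithm}

The objects $P$ and $L$ stay fixed between calls of Algorithm~\ref{center}. A stage is abandoned as soon as some index is drawn more than $2M$ times in Step~2 of Algorithm~\ref{rpc}, or more than $n\Lambda^5$ estimates are requested. The initial queries give $\Delta\le4p$, and $\Delta$ never increases. Since $F$ is $2p$-Lipschitz, it follows that
\begin{equation}\label{Gbound}
0\le G\le2D\le16p\quad\mbox{on }X .
\end{equation}
In particular, $P$ contains $x'+\frac{\mu}{16p}(X-x')$, and hence a ball of radius $r':=r\mu/(16p)$.

The exponent $3/2$ can be read off from the parameters. A potential of size $\cO(B)$ pays for the losses $D_i(v_t)$, except for an amount $\|a\|_\Sigma/(\nu B)$ on a cut with slope $a$. Step~1 ensures that the steep cuts of blocks outside $S$ lie $\|a\|_\Sigma$ below zero at $x$. Since $x$ moves only a fraction $1/K$ of the way to $\bar v$, this margin absorbs the unpaid amount when $K\nu B\gtrsim1$. Thus $B\approx\sqrt{n/K}$ suffices, and the error is $B/K\approx\sqrt n/K^{3/2}$. The next two subsections make this precise.

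\subsection{Properties of the perturbed centers}

We call an estimate \emph{accurate} if $\|v-v^\circ\|_\Gamma\le\sigma$ and $\|\hat C-C\|\le c$ in the operator norm. In this subsection we assume that all estimates made so far in the stage are accurate. Let
\[
U(g):=\max_x\{\ip{\Gamma^{1/2}g}{x}-L(x)\},\qquad W(g):=\nabla U(g)=\Gamma^{1/2}V(\Gamma^{1/2}g),\qquad \Phi(L,\Gamma):=-\E\,U(g).
\]
Since $L$ is $B$-strongly convex, $V$ is monotone and $(1/B)$-Lipschitz, and $0\preceq\nabla W\preceq(\|\Gamma\|/B)I$ almost everywhere. Gaussian integration by parts gives $C=\E\nabla W$. When Algorithm~\ref{center} returns, we have $C\succeq cI$.

Our first lemma shows that this lower bound on $C$ leaves room around the center.

\begin{lemma}\label{room}
Let $W$ be the gradient of a convex function on $\R^n$. Suppose that $W$ is Lipschitz, takes values in a compact convex set $Q$, and satisfies $\E\nabla W(g)\succeq cI$ with $c>0$. Let $w=\E W(g)$, let $k\ge1$ be an integer, and let $s=c/(2k^2)$. Then
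\[
\big(\E\,\dist^2(w+sg,Q)\big)^{1/2}\le2^{-k}\,\mathrm{diam}\,Q .
\]
\end{lemma}

\begin{proof}
Let $y(g):=w+sg-\mathrm{Proj}_Q(w+sg)$ and $\delta^2:=\E\|y\|^2$. The map $y$ is also a Lipschitz gradient of a convex function, so $H:=\E\nabla y=\E[yg^T]\succeq0$. For $\rho\in[0,1)$, let $g_\rho=\rho g+\sqrt{1-\rho^2}\,g'$ with $g'$ an independent copy of $g$, and set
\[
\phi(\rho):=\E\ip{y(g)}{W(g_\rho)-w}.
\]
Expanding $y$ and $W$ in Hermite polynomials gives $\phi(\rho)=\sum_{j\ge1}\phi_j\rho^j$, where
\[
\sum_j|\phi_j|\le\delta\,\mathrm{diam}\,Q,\qquad \phi_1=\tr(H\,\E\nabla W)\ge c\,\tr H,\qquad
\phi'(\rho)=\E\,\tr\big(\nabla y(g)\nabla W(g_\rho)\big).
\]
Both Jacobians are positive semidefinite, so $\phi'\ge0$ and hence $\phi\ge0$ on $[0,1)$. On the other hand, $W(g_\rho)\in Q$, so the projection inequality gives $\ip{y}{W(g_\rho)-w-sg+y}\le0$. Therefore $\phi\le s\,\tr H-\delta^2$.

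It follows that on $[0,1/2]$ the polynomial $\sum_{j\le k}\phi_j\rho^j$ takes values in an interval of length $\lambda:=s\,\tr H-\delta^2+2^{-k}\delta\,\mathrm{diam}\,Q$. Markov's inequality for polynomials states that a polynomial of degree $k$ bounded by $1$ on $[-1,1]$ has derivative bounded by $k^2$ there. After rescaling, it yields $c\,\tr H\le\phi_1\le2k^2\lambda$. Since $2k^2s=c$, the terms containing $\tr H$ cancel, and we are left with $\delta^2\le2^{-k}\delta\,\mathrm{diam}\,Q$.
\end{proof}

The potential $\Phi$ changes in two ways. It decreases when $\Gamma$ is raised. It increases when Step~2 of Algorithm~\ref{center} replaces $L$ by a larger function, and we call this increase a \emph{gain}.

\begin{lemma}\label{potential}
Within a stage, the gains add up to at most $7B$ and there are at most $n\Lambda^2$ raises. Moreover, we always have $\Gamma\preceq e^{\Lambda/8}\Gamma_0$, and the diameter of $P$ in the norm $\|\cdot\|_\Gamma$ is at most $18B$.
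\end{lemma}

\begin{proof}
Initially $\Phi\ge-\E\|\Gamma_0^{1/2}g\|\ge-B$. Since $L\le5B$ on $P$, for any $x_1,x_2\in P$ we have
\begin{equation}\label{Phiup}
\Phi\le5B-\E\max_{j=1,2}\ip{\Gamma^{1/2}g}{x_j}=5B-\|x_1-x_2\|_\Gamma/\sqrt{2\pi}.
\end{equation}
We show by induction that $\Gamma\preceq\frac12e^{\Lambda/8}\Gamma_0$. Suppose that this holds before a raise in direction $u$, and note that $u^TCu\le3c$. Let $s=1/(4\Lambda)$ and let $\xi\sim{\cal N}(0,1)$ be independent of $g$. The raise decreases $\Phi$ by
\[
\E\,U(g+\sqrt s\,\xi u)-\E\,U(g)=\frac12\int_0^s\E\big[u^T\nabla W(g+\sqrt t\,\xi u)u\big]\,dt .
\]
On the slab $\{z:|\ip uz|\le2\sqrt\Lambda\}$, the density of $g+\sqrt t\,\xi u$ is at most $e^{2\Lambda s}<2$ times that of $g$. The vector $g+\sqrt t\,\xi u$ leaves the slab with probability at most $2e^{-\Lambda}$. The decrease is therefore at most
\[
s\big(3c+e^{-\Lambda}\|\Gamma\|/B\big)\le4sc\le8c\ln(1+s),
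\]
which is $8c$ times the increase of $\ln\det\Gamma$. After the raise we still have $\Gamma\preceq e^{\Lambda/8}\Gamma_0$, so all raises so far have decreased $\Phi$ by at most $cn\Lambda=B$. Thus $\Phi$ is at least $-2B$ plus the sum of the gains.

By \eqref{Phiup}, the gains add up to at most $7B$, and the $\Gamma$-diameter of $P$ is at most $7\sqrt{2\pi}B\le18B$. As $P$ contains a ball of radius $r'$, we obtain $\Gamma\preceq(81n/r'^2)\Gamma_0\preceq\frac12e^{\Lambda/8}\Gamma_0$, which completes the induction. Finally, each raise increases $\ln\det\Gamma$ by at least $1/(8\Lambda)$, so there are at most $n\Lambda^2$ of them.
\end{proof}

We next relate the gains to the reported values. An affine function $\ell$ with slope $a$ is called \emph{flat} if $\|a\|_\Sigma\le\nu$, and \emph{steep} otherwise. Let
\[
\beta(\ell):=0\ \mbox{ if $\ell$ is flat},\qquad \beta(\ell):=\|a\|_\Sigma/(\nu B)\ \mbox{ if $\ell$ is steep}.
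\]

\begin{lemma}\label{gain}
Let $L,\Gamma,v,\Sigma$ be as at a return of Algorithm~\ref{center}. Let $\ell$ be affine with slope $a$, and suppose that $\ell\le32Mp$ on $X$ and $\ell(v)\ge\beta(\ell)$. If $\ell$ is steep, suppose also that $\|a\|\le2$. Then
\[
\Phi(L+[\ell]_+,\Gamma)-\Phi(L,\Gamma)\ \ge\ \tfrac14\big(\ell(v)-\beta(\ell)+\|a\|_\Sigma\big)-\tfrac\nu8 .
\]
\end{lemma}

\begin{proof}
Let $\eta=\Gamma^{1/2}g$. By its optimality condition, the minimizer of $L+[\ell]_+-\ip\eta\cdot$ equals $V(\eta-ta)$ for some $t\in[0,1]$. Monotonicity of $V$ gives $\ell(V(\eta-ta))\ge\ell(V(\eta-a))$. Hence the left-hand side is at least $\E[\ell(V(\eta-a))]_+$.

Let $\theta:=\nu/\sigma=1/(4\sqrt\Lambda)$. We split $a=a_1+a_2$ so that
\begin{equation}\label{split}
\|a_1\|_{\Gamma^{-1}}\le\theta\qquad\mbox{and}\qquad\|a\|\,\|a_2\|/B\le\beta(\ell).
\end{equation}
If $\ell$ is flat, take $a_2=0$. Otherwise take $a_1=\Gamma(\Gamma+\gamma^2I)^{-1}a$ with $\gamma=\|a\|/(2\theta)$. Since $\|\Gamma^{1/2}(\Gamma+\gamma^2I)^{-1}\|\le1/(2\gamma)$, we get $\|a_1\|_{\Gamma^{-1}}\le\theta$ and $\|a_2\|\le\frac\gamma2\|a\|_{\Gamma^{-1}}=\|a\|\|a\|_\Sigma/(4\nu)$. This gives \eqref{split}.

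Put $\psi(\eta):=[\ell(V(\eta))-\beta(\ell)]_+$. By \eqref{split} and the Lipschitz continuity of $V$, we have $[\ell(V(\eta-a))]_+\ge\psi(\eta-a_1)$. With $b_1=\Gamma^{-1/2}a_1$, the density of $g-b_1$ relative to that of $g$ is $\exp(-\ip{b_1}g-\|b_1\|^2/2)$. This is at least $1/2$ unless $\ip{b_1}{g}>1/2$, an event of probability at most $e^{-2\Lambda}$. Consequently
\begin{equation}\label{shift}
\E\,\psi(\eta-a_1)\ge\tfrac12\E\,\psi(\eta)-16Mp\,e^{-2\Lambda}\ge\tfrac12\E\,\psi(\eta)-\tfrac\nu8 .
\end{equation}

It remains to bound $\E\psi(\eta)$. Let $b=\Gamma^{-1/2}a$, so that $\sigma\|b\|=\|a\|_\Sigma$, and let $T=\ip a{V(\eta)-v^\circ}$. Then $\E T=0$, $|T|\le18B\|b\|$, and $\E[T\ip bg]=b^TCb\ge c\|b\|^2$. Splitting this expectation at $|\ip bg|=2\sqrt\Lambda\|b\|$ gives
\[
c\|b\|\le2\sqrt\Lambda\,\E|T|+18B\|b\|e^{-2\Lambda}\le2\sqrt\Lambda\,\E|T|+c\|b\|/2 .
\]
Thus $\E[T]_+=\frac12\E|T|\ge c\|b\|/(8\sqrt\Lambda)\ge3\|a\|_\Sigma$. Since the estimate is accurate,
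\[
\psi(\eta)\ge\big[\ell(v)-\beta(\ell)-\|a\|_\Sigma+T\big]_+ .
\]
It follows that $\E\psi\ge\ell(v)-\beta(\ell)-\|a\|_\Sigma$, and also that $\E\psi\ge\E[T]_+-\|a\|_\Sigma\ge2\|a\|_\Sigma$. Averaging these two bounds and using \eqref{shift} proves the lemma.
\end{proof}

For a nonnegative, convex and $2$-Lipschitz function $d$ on $\R^n$, define its \emph{charge} at the current pair $(v,\Sigma)$ by
\[
\chi(d):=\begin{cases}d(v),&d(v)\le\nu,\\ \min\big\{B,\ \sup_{\ell\le d}\,[\ell(v)-\beta(\ell)]\big\},&d(v)>\nu,\end{cases}
\]
where the supremum is over the affine minorants of $d$. In both cases $0\le\chi(d)\le d(v)$, and
\begin{equation}\label{chi}
\chi(d)\ge\min\{B,\ \ell(v)-\beta(\ell)\}\quad\mbox{for every affine }\ell\le d .
\end{equation}
The following proposition collects everything we need about Algorithm~\ref{center}.

\begin{proposition}\label{centers}
Within a stage the sets $P$ and the matrices $\Sigma$ are nonincreasing, and the following hold.
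\begin{itemize}
\item[a)] A flat affine function varies by at most $B/2$ on $P$.
\item[b)] Each returned pair satisfies $\E\,\dist(v+\Sigma^{1/2}g,P)\le72\sqrt n\,2^{-\Lambda}$.
\item[c)] The charges of the reported functions, each taken at the time of its report, add up to at most $114B$. Fewer than $n\Lambda^5$ estimates are requested.
\item[d)] With $\tO(n^4)$ evaluations of $G$, the next estimate can be made accurate with probability at least $1-e^{-\Lambda}$.
\end{itemize}
\end{proposition}

\begin{proof}
The first claim holds because $G$ and $\Gamma$ only increase. By Lemma~\ref{potential}, a flat function varies by at most $18B\nu/\sigma\le B/2$ on $P$, which is part a).

For part b), apply Lemma~\ref{room} with $Q=\Gamma^{1/2}P$ and $k=\Lambda$, so that $s=2\sigma$. With $f=\dist(\cdot,Q)$ and $w=\Gamma^{1/2}v^\circ$, it gives $\E f(w+2\sigma g)\le18B\,2^{-\Lambda}$. Write $\Gamma^{1/2}v=w+e$, where $\|e\|\le\sigma$. By convexity, $f\ge f(w+2e)$ on a halfspace whose boundary contains $w+2e$. The point $w+2\sigma g$ lies in this halfspace with probability at least $\Pr(g_1\ge1)>1/7$. Hence
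\[
\E f(w+e+\sigma g)\le\tfrac12\E f(w+2\sigma g)+\tfrac12f(w+2e)\le4\,\E f(w+2\sigma g)\le72B\,2^{-\Lambda}.
\]
Part b) follows because $\|\Gamma^{-1/2}\|\le\sqrt n/B$.

For part c), let $d_1,\dots,d_j$ be the functions reported between two consecutive calls. Suppose that the second call reaches its Step~2, and let $\Theta$ be its gain. The new $L$ is at least the old $L$ plus $d:=d_1+\dots+d_j$, and $d\le32Mp$ on $X$ by \eqref{Gbound}. So Lemma~\ref{gain} gives lower bounds on $\Theta$ in terms of affine minorants of $d$.

Take a minorant $\ell$ with $\ell(v)=d(v)\ge\nu$. If it is flat, the lemma gives $\Theta\ge\nu/8$. If it is steep, then $(\nu/\|a\|_\Sigma)\ell$ is flat and is still a minorant, because $d\ge0$. The lemma again gives $\Theta\ge\nu/8$. Applying the lemma to the minorants of $d_j$, we now obtain
\[
\chi(d_j)\le\max\{\nu,\ 4\Theta+\nu/2\}\le8\Theta .
\]
The charges of $d_1,\dots,d_{j-1}$ add up to less than $\nu\le8\Theta$. By Lemma~\ref{potential}, all such groups contribute at most $16\cdot7B$ in total. The final group, which may have no gain, contributes at most $\nu+B\le2B$. Moreover, the number of estimates is at most $1+56B/\nu+n\Lambda^2<n\Lambda^5$.

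For part d), draw independent copies $g^1,\dots,g^J$ of $g$. Use the center of gravity method to compute $x^j\in P$ within distance $e^{-\Lambda}$ of $V(\Gamma^{1/2}g^j)$. By strong convexity, $\cO(n\Lambda)$ evaluations suffice for each $j$, provided that $\|g^j\|\le e^{\Lambda/8}$. The latter holds for all $j$ with probability at least $1-e^{-\Lambda}/2$. Let $v$ be the average of the $x^j$, and let $\hat C$ be the symmetric part of the average of $\Gamma^{1/2}(x^j-x')(g^j)^T$.

Replacing the $x^j$ by the exact minimizers changes $\Gamma^{1/2}v$ and $\hat C$ by less than $\sigma/2$. For the exact minimizers and a fixed unit vector $u$, the variable $\ip u{\Gamma^{1/2}(x^j-x')}$ is bounded by $18B$, and its product with $\ip u{g^j}$ is sub-Gaussian with parameter $\cO(B)$. Hoeffding's inequality and a union bound over a $1/4$-net of the sphere, of size at most $9^n$, show that $J=\cO((n+\Lambda)B^2/\sigma^2)=\tO(n^3)$ samples suffice.
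\end{proof}

\subsection{Complexity of the RPC method}

Consider phase $k$. At time $t$ of Step~2, just before the index is drawn, put $z_{i,t}:=D_i(v_t)$ for $i\in S\cup\{0\}$ and $z_{i,t}:=\chi(D_i)$ for the other blocks. Let
\[
z_i:=\frac1p\sum_{t=1}^pz_{i,t},\qquad Z_k:=\sum_{i=0}^pz_i,\qquad
\zeta:=\begin{cases}B/2,&\eps\ge n^{-1/4},\\ \min\{B/2,(K-1)\nu\},&\eps<n^{-1/4}.\end{cases}
\]
From \eqref{param}, $\Delta>\eps$, $\Lambda\ge2000$ and $\Lambda^2\le K\le2\Lambda^2\sqrt n$, we obtain
\begin{gather}
\nu\le\mu\le8n\sqrt\Lambda\,\nu,\qquad 500B/\zeta\le K\Lambda,\label{facts1}\\
B\ge8\quad\mbox{and}\quad(K-1)\nu B\ge1\qquad\mbox{if }\eps\ge n^{-1/4}.\label{facts2}
\end{gather}
Indeed, if $\eps<n^{-1/4}$, then $(K-1)^2\ge n\Lambda^4$, which gives the last inequality in \eqref{facts1}. If $\eps\ge n^{-1/4}$, then $(K-1)^3\eps^2\ge n\Lambda^6$. In this case $B\ge\Lambda^2/2000$ and $(K-1)\nu B\ge\Lambda^{5/2}/(16\cdot2000^2)\ge1$.

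We say that block $i$ is \emph{exposed} in phase $k$ if $D_i$ has an affine minorant $\ell$ whose slope $a$ satisfies $\|a\|_{\Sigma^k}>\nu$ and $\ell(x)\ge-\|a\|_{\Sigma^k}$. For such a block, each probe gives $D_i(z)>\nu$ with probability at least $\Pr(g_1\ge2)>1/50$. So Step~1 leaves it outside $S$ with probability at most $e^{-\Lambda}$.

The next result is the basic recursion of the method.

\begin{proposition}\label{recursion}
Suppose that all estimates are accurate, that all exposed blocks belong to $S$ after Step~1 of phase $k$, and that $Z_k<\zeta$. Then
\[
D(x^+)\le\big(1-\tfrac1K\big)D(x)+\tfrac1KZ_k .
\]
\end{proposition}

\begin{proof}
It suffices to show, for each $i\ge0$, that
\begin{equation}\label{each}
D_i(x^+)\le\big(1-\tfrac1K\big)D_i(x)+\tfrac1Kz_i .
\end{equation}
For $i=0$, and for the blocks that are in $S$ after Step~1, this follows from convexity.

Let $i$ be any other block. In this proof, flatness and $\beta$ refer to $\Sigma^k$. Since $\Sigma$ only decreases, \eqref{chi} gives $z_{i,t}\ge\min\{B,\ell(v_t)-\beta(\ell)\}$ for every affine $\ell\le D_i$. Suppose that $\ell$ varies by at most $B/2$ on $\{v_1,\dots,v_p\}$. If $\ell(v_t)-\beta(\ell)>B$ for some $t$, then $z_i\ge B/2$, which contradicts $z_i\le Z_k<\zeta$. Therefore
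\begin{equation}\label{avg}
\ell(\bar v)-\beta(\ell)\le z_i .
\end{equation}
By Proposition~\ref{centers}.a), this applies to every flat minorant. If $\eps\ge n^{-1/4}$, it applies to every minorant, because a minorant varies by at most $4\le B/2$ on $X$.

Now choose an affine minorant $\ell$, with slope $a$, such that $\ell(x^+)=D_i(x^+)$. If $\ell$ is flat, then \eqref{each} follows from \eqref{avg}. If $\ell$ is steep, then $\ell(x)<-\|a\|_{\Sigma^k}$ since $i$ is not exposed. Hence
\begin{equation}\label{steep}
0\le D_i(x^+)\le\tfrac1K\big(\ell(\bar v)-(K-1)\|a\|_{\Sigma^k}\big).
\end{equation}
If $\eps\ge n^{-1/4}$, then $(K-1)\|a\|_{\Sigma^k}\ge\beta(\ell)$ by \eqref{facts2}, and \eqref{each} follows from \eqref{avg} and \eqref{steep}. If $\eps<n^{-1/4}$, apply \eqref{avg} to the flat minorant $(\nu/\|a\|_{\Sigma^k})\ell$. Together with \eqref{steep}, this gives $z_i\ge(K-1)\nu\ge\zeta$, so the steep case cannot occur.
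\end{proof}

We also need the working set to stay small. This is where the room around the centers is used.

\begin{lemma}\label{working}
At the end of a stage, $\E|S|=\tO(\sqrt{pnK})$.
\end{lemma}

\begin{proof}
If $q=1$, then $|S|=p\le\sqrt{pnK}$. Assume that $q<1$. Take a $(\nu/6)$-net of the ball of radius $2$ with at most $e^{n\Lambda}$ points, and for a net point $z'$ let $I(z'):=\{i\ge1:D_i(z')>2\nu/3\}$. By Chernoff's bound, with probability at least $1-e^{-n\Lambda}$ all net points satisfy
\[
q|I(z')|\le\max\{16n\Lambda,\ 2|I(z')\cap R|\}.
\]
The failure of this event, or the occurrence of an inaccurate estimate, has probability at most $1/p$ and contributes at most $1$ to $\E|S|$. We count the promotions made before either occurs.

Let $P^0$ be the first set $P$ of the stage, and let $z$ satisfy $\dist(z,P^0)\le\mu/(2p)$. Then $\sum_{i\in R}D_i(z)\le3\mu$. For the net point $z'$ nearest to $z$, the set $I(z')$ contains every block with $D_i(z)>\nu$, and all its members have $D_i(z)>\nu/3$. Hence $|I(z')\cap R|\le9\mu/\nu$. By \eqref{facts1}, at most $160n\Lambda/q$ blocks have $D_i(z)>\nu$. Since $v_t\in P^0$, Step~2 promotes at most $160n\Lambda/q$ blocks per phase in expectation.

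In Step~1, the point $x$ is a convex combination of earlier centers, and their matrices dominate $\Sigma^k$. The function $\dist(\cdot,P^0)$ is convex, and the expectation of a convex function of a Gaussian vector increases with the covariance. So Proposition~\ref{centers}.b) gives $\E\,\dist(z,P^0)\le72\sqrt n\,2^{-\Lambda}$ for each probe. Thus a probe is farther than $\mu/(2p)$ from $P^0$ with probability at most $1/p$, and it promotes at most $160n\Lambda/q+1$ blocks in expectation. Altogether, $\E|S|=\cO(qp+Mn\Lambda^2/q)=\tO(\sqrt{pnK})$.
\end{proof}

We can now prove the main upper bound.

\begin{theorem}\label{upper}
Let $0<\eps\le\sqrt n$. Under the assumptions of Section~2, the RPC method terminates almost surely, and its output satisfies $\mathrm{gap}(\hat x,\hat y)\le\eps$. The expected number of subproblems is
\[
\tO\big(p\min\{n^{1/3}\eps^{-2/3},\sqrt n\}+n^{11}\big).
\]
\end{theorem}

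\begin{proof}
The bound on the gap follows from the stopping rule. We claim that, given the past, each stage multiplies $\Delta$ by at most $1-1/(16000\Lambda)$ with probability at least $1/2$.

Suppose first that the stage ends in Step~1 of Algorithm~\ref{center}. Let $\hat G$ be obtained from $G$ by replacing the term $D_i$ with $\hat f_i-\bar\ell_i$ for each $i\in S$, where $\hat f_i$ includes all cuts up to this moment. Then $0\le\hat G\le G$, and the answers given to the center of gravity method are also valid for $\hat G$. Hence $\min_X\hat G\ge G(x')-\mu/2>\mu/2$. As in \eqref{Gbound}, we have $\hat G\le2(h+\sum_i\hat f_i-\lb)$. The lower bound $\lb$ therefore increases by at least $\mu/4=\Delta/(16000\Lambda)$.

Next consider three bad events: some estimate is inaccurate, Step~1 misses an exposed block, or some index is drawn more than $2M$ times. Their total probability is at most
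\[
n\Lambda^5e^{-\Lambda}+pMe^{-\Lambda}+pe^{-M/3}\le1/4 .
\]
Let $Z$ be the sum of $\frac1p\sum_iz_{i,t}$ over all times $t$ of all phases, up to the end of the stage or its first inaccurate estimate. At each such time,
\[
D_0(v_t)+\sum_{i\in S}D_i(v_t)\le2\mu+\nu\le3\mu,
\]
because $v_t\in P$ and the blocks promoted since the last recentering contribute less than $\nu$. Moreover, $\frac1p\sum_{i\notin S}\chi(D_i)$ is the conditional expectation of the charge incurred at time $t$. Here we use that a reported function $[\ell-\bar\ell_i]_+$ has the same charge $D_i(v_t)$ as $D_i$ itself. Proposition~\ref{centers}.c) now gives $\E Z\le3M\mu+114B=117B$. Hence $Z\le500B$ with probability at least $3/4$.

Assume that $Z\le500B$, that no bad event occurs, and that the stage does not end in Algorithm~\ref{center}. Then all $M=2K\Lambda$ phases are completed. By \eqref{facts1}, at least $K\Lambda$ of them have $Z_k<\zeta$, and in the others $D(x)$ does not increase. By Proposition~\ref{recursion}, the final point satisfies
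\[
D(x)\le8p\,e^{-\Lambda}+500B/K=8p\,e^{-\Lambda}+\Delta/4\le\Delta/2 .
\]
This proves the claim. Since $\Delta\le4p$ initially, the expected number of stages is $\cO(\Lambda^2)$.

Outside Algorithm~\ref{center}, a stage makes $\cO(pM\Lambda)=\tO(pK)$ queries. Inside it, the stage evaluates $G$ at most $\tO(n^5)$ times, by the limit on the number of estimates and Proposition~\ref{centers}.d). By Lemma~\ref{working}, the expected cost of these evaluations is $\tO(n^5\sqrt{pnK})\le\tO(pK+n^{11})$.
\end{proof}

Choosing $\eps=\sqrt n(p/N)^{3/2}$ expresses this result as a rate of convergence.

\begin{corollary}\label{rate}
If $p\ge n^{11}$ and $p\le N\le p\sqrt n$, the RPC method attains a primal-dual gap of $\sqrt n\,(p/N)^{3/2}$ with $\tO(N)$ subproblems in expectation.
\end{corollary}

We add two remarks. First, for $p\ge n^{11}$, a polylogarithmic number of passes over the blocks already gives accuracy $\sqrt n$, whereas the dimension-free bound gives about $\sqrt p$. Second, the term $n^{11}$ is caused only by the working set. In each stage, every other block is queried $\tO(K)$ times, and the working set is a small fraction of all blocks as soon as $p$ is much larger than $nK$.

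\section{Optimality of the randomized perturbed-center method}

We now show that the first term in Theorem~\ref{upper} cannot be improved, even by algorithms that use \eqref{oracle} with arbitrary $\tau$ and $y'$. In this section the oracle returns the minimizer of least norm.

\begin{theorem}\label{lower}
Let $p\ge2$ and $k\ge1$ be integers with $p\ge n\ge200k^2\ln p$. Let $X$ be the unit ball and $h=0$. For every randomized algorithm that solves at most $pk/512$ subproblems, there is an instance satisfying the assumptions of Section~2 on which, with probability at least $3/4$, its output satisfies
\[
F(\hat x)-\min_XF\ \ge\ \frac{1}{120\,k^{3/2}}\sqrt{\frac n{\ln p}} .
\]
\end{theorem}

\begin{proof}
It suffices to construct a random instance on which every deterministic algorithm has this error with probability at least $3/4$. The notation in this proof is independent of Section~3. Let
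\[
d=k+\lceil180k^2\ln p\rceil,\quad m=\lfloor n/d\rfloor,\quad s=\lfloor p/m\rfloor,\quad
a=\frac1{\sqrt{mk}},\quad\gamma=\frac1{3k},\quad\delta=\frac a3 .
\]
Then $d\le200k^2\ln p$, $m\ge n/(400k^2\ln p)$ and $s\ge\max\{2k,p/(2m)\}$.

\emph{The instance.} We form $m$ groups of $s$ blocks and give each group its own $d$ coordinates. The operator $A_i$ selects the coordinates of the group of $i$, and leftover blocks have $f_i=0$. The groups are generated independently, and we describe one of them on $\R^d$.

Let $e_1,\dots,e_k$ be a uniformly random orthonormal system. For $0\le l\le k$, put
\[
Q_l=\{y:\|y\|\le1,\ |\ip y{e_j}|\le\gamma\mbox{ for }j\le l\},\qquad w_l(x)=\big[\max_{y\in Q_l}\ip yx-\delta\big]_+ .
\]
Define the \emph{links}
\[
\psi_1(x)=a-\ip{e_1}x,\qquad \psi_j(x)=\tfrac12\big(\ip{e_{j-1}-e_j}x-3\gamma\delta\big),\quad j=2,\dots,k .
\]
Assign the links to distinct, uniformly random blocks of the group. Let $f_i=\max\{w_k,\psi_j\}$ if $i$ owns link $j$, and $f_i=w_k$ if $i$ owns no link. These functions are nonnegative and $1$-Lipschitz. They have the form \eqref{spp} with $J_i=f_i^*$ and the compact set $Y_i=\mathrm{dom}f_i^*$. All of them vanish at $a\sum_je_j$, since $\gamma ka=\delta$. These points, taken over all groups, form a unit vector, so $\min_XF=0$.

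\emph{A reference oracle.} Each group has a \emph{level} $l$, initially $0$. When a subproblem is posed to block $i$, we first increase $l$ by one if $i$ owns link $l+1$. We then answer as if $f_i$ were
\[
f_i^l:=\begin{cases}\max\{w_l,\psi_j\},&\mbox{if $i$ owns a link $j\le l$},\\ w_l,&\mbox{otherwise}.\end{cases}
\]
We first run the algorithm against this oracle. Write $u_\perp$ for the component of $u$ orthogonal to $e_1,\dots,e_l$. The solution of \eqref{oracle} depends on $(x,y')$ only through $A_ix+\tau y'$. Let $\xi=(A_ix+\tau y')_\perp$, and call the subproblem \emph{typical} if
\begin{equation}\label{typical}
|\ip{e_j}\xi|\le\gamma\|\xi\|\quad\mbox{for all }j>l .
\end{equation}
Call the output typical if \eqref{typical} holds in each group with $\xi=\hat x_\perp$.

Given the history, the owners and $e_1,\dots,e_l$, each later $e_j$ is uniform on a unit sphere in a space of dimension at least $d-k$. So each inequality in \eqref{typical} fails with probability at most $2e^{-(d-k)\gamma^2/2}\le2p^{-10}$. There are at most $2p^3$ such inequalities. Hence, with probability at least $7/8$, all subproblems and the output are typical.

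\emph{The two oracles agree on typical subproblems.} Let $y$ be the reference answer and $u=A_ix+\tau y'-\tau y$, so that $y\in\partial f_i^l(u)$. The function $f_i^l$ is invariant under orthogonal maps that fix $e_1,\dots,e_l$. Since the answer is unique, $y_\perp$ and $u_\perp$ are multiples of $\xi$.

If $i$ owns a link $j>l$, then $j\ge l+2$, and \eqref{typical} gives
\[
\psi_j(u)\le\gamma\|u_\perp\|-\tfrac32\gamma\delta<\gamma(\|u_\perp\|-\delta)\le w_l(u).
\]
Since also $w_k\le w_l$, in every case we have $f_i\le f_i^l$ near $u$.

The vector $y$ is the slope of a convex combination of affine pieces of $f_i^l$ that are active at $u$. These pieces can be taken among $0$, a link $\psi_j$ with $j\le l$ owned by $i$, and a single function $\ip{y^\circ}\cdot-\delta$ with $y^\circ\in Q_l$. If the last piece has positive weight, then $y^\circ_\perp$ is a multiple of $\xi$, so $y^\circ\in Q_k$ by \eqref{typical}. The combination is therefore a minorant of $f_i$. It follows that
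\[
f_i(u)=f_i^l(u)\qquad\mbox{and}\qquad y\in\partial f_i(u)\subseteq\partial f_i^l(u).
\]
Thus $y$ solves the true subproblem. It is the only solution if $\tau>0$, and the solution of least norm if $\tau=0$. The returned value $\ip yu-f_i(u)$ is also the same.

\emph{Few groups reach level $k$.} When a group enters a level $l<k$, the owner of link $l+1$ is uniform among $s-l\ge s/2$ blocks. The group therefore leaves this level within $s/64$ of its own subproblems with probability at most $1/32$. By Markov's inequality, with probability at least $7/8$, fewer than $mk/4$ levels in total are passed this quickly. The number of other levels passed is at most $(pk/512)/(s/64)\le mk/4$. In this event, more than $m/2$ groups end below level $k$.

\emph{The error.} With probability at least $3/4$ both events occur, and then the true run coincides with the reference run. Consider a group that ends below level $k$. Since the output is typical, $w_k(\hat x)\ge\|\hat x_\perp\|-\delta$, and so $\ip{e_k}{\hat x}\le\gamma\|\hat x_\perp\|\le\gamma\delta+w_k(\hat x)$. Summing the links gives
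\[
a=\psi_1(\hat x)+\sum_{j=2}^k\big(2\psi_j(\hat x)+3\gamma\delta\big)+\ip{e_k}{\hat x}
\le2\sum_{j=1}^k[\psi_j(\hat x)]_++w_k(\hat x)+\frac a3 .
\]
Some block of the group owns no link, so the group contributes at least $a/3$ to $F(\hat x)$. Hence $F(\hat x)\ge ma/6=\frac16\sqrt{m/k}$, and the result follows from the bound on $m$.
\end{proof}

Let $\bar n=n/\ln p$. Suppose that $p\ge n$, $\bar n\ge200$ and $\eps<\sqrt{\bar n}/120$. Taking the largest admissible $k$ in Theorem~\ref{lower} shows that
\[
\Omega\big(p\min\{\bar n^{1/3}\eps^{-2/3},\sqrt{\bar n}\}\big)
\]
subproblems are needed to reach accuracy $\eps$ with probability $1/2$. The same bound holds for the expected cost of a method that always succeeds, as one sees by stopping it at twice that cost. Thus Theorem~\ref{upper} and Corollary~\ref{rate} are optimal up to logarithmic factors when $p\ge n^{11}$.

\section{RPC for linearly constrained problems}

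To solve \eqref{lcp}, take $X$ to be the unit ball and $h(x)=-\ip bx$. If the problem is feasible, then $\|b\|\le p$, so the assumptions of Section~2 hold. A query now announces a price vector to one block and receives its best response, which is the subproblem of Dantzig--Wolfe decomposition.

\begin{corollary}
Suppose that \eqref{lcp} has optimal value $J^*$ and an optimal multiplier of norm at most $1/2$. With the number of subproblems in \eqref{main}, the RPC method finds $\hat y_i\in Y_i$ such that
\[
\Big|\sum_{i=1}^pJ_i(\hat y_i)-J^*\Big|\le\eps\qquad\mbox{and}\qquad\Big\|\sum_{i=1}^pA_i^T\hat y_i-b\Big\|\le2\eps .
\]
\end{corollary}

\begin{proof}
Let $\hat J$ be the objective value of $\hat y$, and let $\rho$ be the norm of its residual. Weak duality gives $F(\hat x)\ge-J^*$, so the gap bound implies $\hat J+\rho\le J^*+\eps$. The optimal multiplier gives $\hat J\ge J^*-\rho/2$. Both claims follow from these two inequalities.
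\end{proof}

Other known bounds on the multiplier and on $\|A_i^Ty_i\|$ reduce to this case by scaling. For $p\ge n^{11}$, a constraint violation no larger than the contribution of a single block is reached with $\tO(n^{1/3})$ best responses per block on average.

\section{Concluding remarks}

We have determined, up to logarithmic factors, the randomized complexity of saddle point problems with many dual blocks. The optimal error decreases like $N^{-3/2}$ until each block has been visited about $\sqrt n$ times, and further accuracy then costs only polylogarithmic factors. Best responses suffice to attain this rate, and proximal subproblems cannot improve it.

Several questions remain. First, the lower bound holds for all $p\ge n$, while the upper bound matches it only when the term $n^{11}$ is negligible. We do not know the complexity in between. Second, the RPC method stores all cuts and spends considerable effort on its centers, so a method with the same rate and the iteration cost of \cite{DL} would be valuable. Finally, the splitting \eqref{split} relies on the Euclidean structure, and the optimal rate for other geometries of $X$ is open.

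\begin{thebibliography}{99}

\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In {\em COLT}, 2014.

\bibitem{ACW} A.~Alacaoglu, V.~Cevher, and S.~J. Wright. On the complexity of a practical primal-dual coordinate method. arXiv:2201.07684, 2022.

\bibitem{BK} P.~Bizeul and B.~Klartag. Distances between non-symmetric convex bodies: optimal bounds up to polylog factors. Preprint, 2025.

\bibitem{Bubeck} S.~Bubeck. Convex optimization: algorithms and complexity. {\em Foundations and Trends in Machine Learning}, 8:231--357, 2015.

\bibitem{BJLLS} S.~Bubeck, Q.~Jiang, Y.~T. Lee, Y.~Li, and A.~Sidford. Complexity of highly parallel non-smooth convex optimization. In {\em NeurIPS}, 2019.

\bibitem{BKLLS} S.~Bubeck, B.~Klartag, Y.~T. Lee, Y.~Li, and M.~Sellke. Chasing nested convex bodies nearly optimally. In {\em SODA}, 2020.

\bibitem{CJJS} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. In {\em COLT}, 2021.

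\bibitem{CERS} A.~Chambolle, M.~J. Ehrhardt, P.~Richt\'arik, and C.-B. Sch\"onlieb. Stochastic primal-dual hybrid gradient algorithm with arbitrary sampling and imaging applications. {\em SIAM Journal on Optimization}, 28:2783--2808, 2018.

\bibitem{CP} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. {\em J. Math. Imaging Vision}, 40:120--145, 2011.

\bibitem{Clarkson} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. {\em Journal of the ACM}, 42:488--499, 1995.

\bibitem{DL} C.~D. Dang and G.~Lan. Randomized first-order methods for saddle point optimization. arXiv preprint, September 2014.

\bibitem{DW} G.~B. Dantzig and P.~Wolfe. Decomposition principle for linear programs. {\em Operations Research}, 8:101--111, 1960.

\bibitem{DJLPY} S.~Dong, H.~Jiang, Y.~T. Lee, S.~Padmanabhan, and G.~Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In {\em NeurIPS}, 2022.

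\bibitem{DPOSB} B.~Dubois-Taine, L.~Pfeiffer, N.~Oudjane, A.~Seguret, and F.~Bach. Two-stage stochastic algorithm for solving large-scale (non)-convex separable optimization problems under affine constraints. arXiv:2602.06637, 2026.

\bibitem{GLPSWY} M.~Ghadiri, Y.~T. Lee, S.~Padmanabhan, W.~Swartworth, D.~P. Woodruff, and G.~Ye. Improving the bit complexity of communication for distributed convex optimization. In {\em STOC}, 2024.

\bibitem{JZ} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In {\em NIPS}, 2013.

\bibitem{KV} A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. {\em J. Comput. System Sci.}, 71:291--307, 2005.

\bibitem{LZ} G.~Lan and Y.~Zhou. An optimal randomized incremental gradient method. {\em Mathematical Programming}, 171:167--215, 2018.

\bibitem{LS} Y.~T. Lee and A.~Sidford. Path finding methods for linear programming. In {\em FOCS}, 2014.

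\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. {\em SIAM Journal on Optimization}, 19:1574--1609, 2009.

\bibitem{NY} A.~Nemirovski and D.~Yudin. {\em Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Pisier} G.~Pisier. {\em The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press, 1989.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In {\em NIPS}, 2016.

\bibitem{ZX} Y.~Zhang and L.~Xiao. Stochastic primal-dual coordinate method for regularized empirical risk minimization. {\em Journal of Machine Learning Research}, 18(84):1--42, 2017.

\end{thebibliography}
\end{document}
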